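\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{\bf Subtour Elimination Implies Every Facet of the Standard Hamiltonian Circuit Polytope for the Symmetric TSP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Every valid inequality for the hamiltonian circuit polytope yields a cut for the \mbox{0--1} model of the traveling salesman problem. Gen\c{c}-Kaya and Hooker asked how such cuts compare with known ones. We settle the question for symmetric problems and the standard domain $\{1,\ldots,n\}$. We prove that every symmetric solution of the subtour relaxation maps to a point of the hamiltonian circuit polytope. Thus on every symmetric instance, the subtour bound is unchanged by adding all facets of the polytope, known or unknown, under all numberings of the vertices at once. The proof needs no description of the facets. It rounds the fractional solution to a random circuit, using two ways of patching an optimal assignment. A six-vertex example shows that the cuts can improve the subtour bound for asymmetric problems.
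\end{abstract}

\section{Introduction}

A tour of the vertices $1,\ldots,n$ can be described by successor variables, where $x_i$ is the vertex visited just after $i$. The vector $x=(x_1,\ldots,x_n)$ is a {\em circuit} when it describes a single tour through all the vertices. The {\em hamiltonian circuit polytope} $H_n$ is the convex hull of these vectors. We assume throughout that $n\geq 3$ and that every variable has the standard domain $\{1,\ldots,n\}$.

Gen\c{c}-Kaya and Hooker \cite{GH} began the study of $H_n$ and found a hierarchy of facets of growing complexity. One motivation was that the substitution $x_i=\sum_j jy_{ij}$ turns each facet into a cut for the \mbox{0--1} model of the traveling salesman problem (TSP). They left open how these cuts compare with the known ones.

We answer this question for symmetric problems, and for all facets of $H_n$ rather than only those that have been identified. If $y$ satisfies the degree and subtour elimination constraints and $y_{ij}=y_{ji}$ for all $i,j$, then the corresponding point $x$ lies in $H_n$. It follows that no further discovery of facets of $H_n$ can raise the subtour bound of a symmetric instance.

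The conclusion concerns $x$ and not $y$, which need not be a convex combination of tours. For example, number the vertices of the Petersen graph in any way, and let $x_i$ be the average of the three neighbors of $i$. The graph has no hamiltonian cycle, and yet $x$ is a convex combination of circuits.

The paper proceeds as follows. We first describe the cuts and review related work. We then fix a linear objective and compare the cost of patching an optimal assignment with the cost of a fractional solution. Next we develop three tools: (a) a nesting property of the positions that a symmetric solution rarely jumps over; (b) a coloring that yields two ways of patching the assignment; and (c) a greedy procedure that controls their cost. These lead to the main result, Theorem~\ref{th:main}. We close with an example showing that symmetry cannot be dropped.

\section{Bounds for the Traveling Salesman Problem}

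Let $V=\{1,\ldots,n\}$, and write $y(A,B)=\sum_{i\in A}\sum_{j\in B}y_{ij}$. The {\em subtour relaxation} \cite{DFJ,HK} of the TSP with costs $c_{ij}$ is
\begin{equation}
\begin{array}{l}
{\displaystyle \min\;\sum_{ij}c_{ij}y_{ij}} \vspace{1ex}\\
y(\{i\},V)=y(V,\{i\})=1,\;\;y_{ii}=0,\;\;\mbox{all $i\in V$} \vspace{1ex}\\
y(S,V\setminus S)\geq 1,\;\;\mbox{all $S$ with $\emptyset\neq S\subsetneq V$} \vspace{1ex}\\
y\geq 0
\end{array}
\label{eq:lp}
\end{equation}
Its optimal value is the {\em subtour bound}, or Held--Karp bound. Let $Q_n$ be its feasible set, and define $x(y)$ by $x_i(y)=\sum_j jy_{ij}$.

If $\gamma x\geq\delta$ is valid for $H_n$, then $\gamma x(y)\geq\delta$ is valid for all tours. The numbering of the vertices is arbitrary, and each numbering gives different inequalities. We refer to the inequalities obtained from all $n!$ numberings as {\em circuit cuts}. There was reason to expect them to be useful, because Bergman and Hooker \cite{BH} obtained strong new cuts for graph coloring by the same kind of substitution.

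Minimizing $\gamma x$ over $H_n$ is a TSP with costs $\gamma_i\cdot j$. This is a case of the TSP on product matrices, which Sarvanov \cite{Sar} showed to be NP-hard in general. The standard approach to such problems is the subtour patching method of Gilmore and Gomory \cite{GG}, whose development is surveyed in \cite{BDDVW,GLS}. De\u{\i}neko, Shabtay and Steiner \cite{DSS} prove that a patching heuristic is asymptotically optimal for product matrices. We require an exact comparison with a different quantity. Our main result says that the optimal tour for costs $\gamma_i j$ is never more expensive than the subtour bound for the symmetrized costs $(\gamma_i j+\gamma_j i)/2$.

Lemma~\ref{le:patch} below belongs to the classical patching theory. Step~3 in the proof of Lemma~\ref{le:color} is a graphic form of Greene's multiple exchange theorem \cite{Gre}. The greedy procedure is modeled on Huffman's \cite{Huf}, and the use of a random threshold is a standard rounding device. We include proofs of everything we use.

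\section{Patching Subtours}
\label{sec:patch}

Fix a symmetric point $y\in Q_n$ and a vector $\gamma\in\mathbb{R}^n$. Our goal is a circuit $x$ with $\gamma x\leq\gamma x(y)$. Let $\gamma_{(1)}\geq\cdots\geq\gamma_{(n)}$ be the entries of $\gamma$, let $\alpha_k=\gamma_{(k)}-\gamma_{(k+1)}$, and put $\alpha_0=\alpha_n=0$. By continuity we may assume that $\alpha_1,\ldots,\alpha_{n-1}$ are positive and linearly independent over the rationals.

Let $p(i)$ be the rank of $\gamma_i$ in this order, let $A_k=\{i\mid p(i)\leq k\}$, and let $D_l=\{1,\ldots,l\}$. The assignment $x_i=p(i)$ minimizes $\gamma x$ over all permutations. For a permutation $x$, or for $x=x(y)$, the excess over this minimum is
\begin{equation}
E(x)=\sum_{k=1}^{n-1}\alpha_k\Big(\sum_{i\in A_k}x_i-{\textstyle\frac12}k(k+1)\Big)
\label{eq:excess}
\end{equation}

We picture $n$ {\em positions} on a line. {\em Gap} $k$ lies between positions $k$ and $k+1$ and has weight $\alpha_k$. Thus position $m$ lies between gaps $m-1$ and $m$, and we write $\omega_m=\min\{\alpha_{m-1},\alpha_m\}$. The cycles of $p$ partition the positions, and we regard each gap as an edge between the cycles of its two positions.

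An {\em arrow} at position $m$ points from one of its two gaps to the other. Suppose $K$ is a set of gaps, with an arrow between every two consecutive gaps in $K$. The {\em load} of $l\in K$ is the total weight of the gaps from which $l$ can be reached by following arrows within $K$, including $l$ itself. Let $\Phi(K)$ be the sum of the loads.

\begin{lemma}\label{le:patch}
If $K$ connects the cycles of $p$, then some circuit $x$ has $E(x)\leq\Phi(K)$.
\end{lemma}

\begin{proof}
Deleting gaps does not increase $\Phi$, so we may suppose that $K$ is a spanning tree on the cycles. Start with $x=p$. For each $k\in K$, interchange the values of the variables of ranks $k$ and $k+1$, treating $l$ before $k$ whenever there is an arrow from $k$ to $l$. Each interchange merges two subtours, so the result is a circuit.

Suppose $s$ gaps to the left of $k$ and $t$ gaps to its right can be reached from $k$. By induction, the two variables interchanged at $k$ have values $k-s$ and $k+1+t$ at that time. The interchange affects only the $k$th term of (\ref{eq:excess}), which it raises by $(s+t+1)\alpha_k$. These amounts sum to $\Phi(K)$.
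\end{proof}

We now bound $E(x(y))$ from below. Draw arc $(i,j)$ from position $p(i)$ to position $j$. The two {\em ends} of vertex $i$ are $u_i=\min\{i,p(i)\}$ and $w_i=\max\{i,p(i)\}$. Every position carries exactly two ends, which belong to the same vertex only at a fixed point of $p$. Let
\[
a=\min_i w_i,\qquad b=\max_i u_i
\]
Then $a\leq b+1$, because every position carries an end. Define
\[
f(k,l)=2\big(\min\{k,l\}-y(A_k,D_l)\big)
\]
For $k\leq l$, this is twice the total value of the arcs that go from a position $\leq k$ to a position $>l$. For $k\geq l$, it is twice the value of those that go from a position $>k$ to a position $\leq l$. Since $\sum_{i\in A_k}x_i(y)=\sum_{l=0}^{n-1}(k-y(A_k,D_l))$, we have
\begin{equation}
2E(x(y))=\sum_{k=1}^{n-1}\sum_{l=1}^{n-1}\alpha_kf(k,l)
\label{eq:budget}
\end{equation}
where all terms are nonnegative.

For $1<m<n$, the quantities $r_m=f(m-1,m)$ and $\ell_m=f(m,m-1)$ measure the arcs that jump over $m$ to the right and to the left. Let $g_m=r_m+\ell_m$. The corresponding terms of (\ref{eq:budget}) form the {\em budget} of position $m$:
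\[
\beta_m=\alpha_{m-1}r_m+\alpha_m\ell_m\geq\omega_mg_m
\]
Below, $[\,\cdot\,]$ is 1 when the enclosed condition holds and 0 otherwise.

\begin{lemma}\label{le:budget}
(a) $f(k,k)\geq[k\geq a]+[k<b]$ for $1\leq k<n$.
(b) If $a<m<b$, then $r_m,\ell_m\geq 1$.
(c) If $1<a<b$, then $g_a\geq 1$. If in addition two vertices have $w_i=a$, then $r_a,\ell_a\geq 1$.
\end{lemma}

\begin{proof}
Because $y$ is symmetric,
\[
2y(A,D)=y(A,D)+y(D,A)\leq y(A\cap D,A\cap D)+y(A\cup D,A\cup D)
\]
Also $y(S,S)\leq|S|-[\emptyset\neq S\neq V]$. Therefore
\[
f(k,l)\geq[A_k\cap D_l\neq\emptyset]+[A_k\cup D_l\neq V]-|k-l|
\]
A vertex with $w_i=a$ lies in $A_k\cap D_l$ when $k,l\geq a$, and a vertex with $u_i=b$ lies outside $A_k\cup D_l$ when $k,l<b$. This gives (a) and (b). If two vertices have $w_i=a$, one lies in $A_{a-1}\cap D_a$ and the other in $A_a\cap D_{a-1}$, which gives the second part of (c). The first part follows from (a) and the identity $g_a=f(a-1,a-1)+f(a,a)-2+2y_{ia}$, where $p(i)=a$.
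\end{proof}

Reversing the line of positions interchanges the roles of $a$ and $b$. We will use the mirror images of our lemmas without further comment.

The gaps $k<b$ connect the cycles of $p$, and so do the gaps $k\geq a$. By Lemma~\ref{le:budget}(a), the right-hand side of (\ref{eq:budget}) pays for the weights of both sets. The difficulty is to pay for the arrows.

As an example, let $p=(4,5,6,1,2,3)$, so that $a=4$, $b=3$, and the two sets are $\{1,2\}$ and $\{4,5\}$. Their arrows cost $\omega_2$ and $\omega_5$. If $y$ is the average of the two orientations of the tour $1,4,2,6,3,5$, all budgets are zero. We must then regroup the gaps as $\{1,5\}$ and $\{2,4\}$, which need no arrows. The next two sections carry out such a regrouping in general.

\section{Rows, Columns and Pins}

Let $\lambda=\min\{a,b\}$ and $\mu=\max\{a,b\}$. We form an array with {\em rows} $1,\ldots,\lambda$ and {\em columns} $\mu,\ldots,n$, both of which we call {\em lines}. Vertex $i$ is a {\em point} in row $\min\{u_i,\lambda\}$ and column $\max\{w_i,\mu\}$. If $n$ is odd, we place one extra point in row $\lambda$ and column $\mu$. In this case $a\leq b$, because $a=b+1$ implies $n=2b$.

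The {\em inner} lines are the rows $1<m<\lambda$ and the columns $\mu<m<n$. An inner line $m$ contains a set $Z_m$ of exactly two points, both of them vertices. Its two {\em sides} are the sets of points strictly before it and strictly after it.

View each point as an edge between its row and its column. Every line has positive even degree in this bipartite multigraph, and so it lies on a cycle. We call the components of the multigraph {\em classes}.

The gaps $k<\lambda$ and $k\geq\mu$ are {\em outer} gaps. Each lies between two lines and joins their classes. If $a<b$, the gaps $a,\ldots,b-1$ are {\em middle} gaps. The positions of any two lines in a class are connected by cycles of $p$ and middle gaps. So if a set of outer gaps connects the classes, then together with the middle gaps it connects the cycles of $p$.

Let $m$ be an inner row and $m'$ an inner column. We say that $m'$ {\em splits} $m$ if $Z_m$ is neither equal to $Z_{m'}$ nor contained in a side of $m'$, and similarly with the roles reversed. The two lines are {\em nested} if they have sides $S$ and $T$, respectively, such that
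\[
Z_m=Z_{m'}\mbox{ and }S\cap T=\emptyset,\qquad\mbox{or}\qquad(S\cup Z_m)\cap(T\cup Z_{m'})=\emptyset
\]
In either case neither line splits the other, and $S$ lies within one side of $m'$.

\begin{lemma}\label{le:quadrant}
If neither of $m,m'$ splits the other and $g_m+g_{m'}<2$, then they are nested.
\end{lemma}

\begin{proof}
Give each undirected edge $ij$ the value $2y_{ij}$. Every vertex has degree 2, and every cut has value at least 2. If $u_i<m<u_j$, one of the arcs $(i,j),(j,i)$ has an endpoint at $u_i$ and jumps over $m$. So the edges between the two sides of $m$ have total value at most $g_m$. The same holds for $m'$ and $g_{m'}$.

Call the intersection of a side of $m$ with a side of $m'$ a quadrant. Only the emptiness of quadrants is at issue, so we can ignore the extra point unless it is the only point in its quadrant. Suppose it is. Then $p$ has no fixed point, since a fixed point would lie in row $\lambda$ and column $\mu$. Divide the vertices into those with $p(i)<i$ and those with $p(i)>i$. The two groups differ in size because $n$ is odd, and so by the degree equations the edges within groups have total value at least 1. For such an edge $ij$, the two arcs join $u_i$ with $w_j$ and $u_j$ with $w_i$. Replace $ij$ by edges of the same value from $i$ and from $j$ to the extra point. Each crossing of $m$ or $m'$ by a new edge corresponds to a separate jump by one of these arcs. The statements of the previous paragraph therefore remain true with the extra point included in the graph.

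Now suppose $Z_m\neq Z_{m'}$. Let $S$ be the side of $m$ that avoids $Z_{m'}$, and $T$ the side of $m'$ that avoids $Z_m$. Every edge leaving $S\cap T$ joins the two sides of $m$ or the two sides of $m'$. This cut has value less than 2, and so $S\cap T=\emptyset$, as required.

Suppose $Z_m=Z_{m'}$. If all four quadrants were nonempty, adding their cuts would give $8\leq 4+2(g_m+g_{m'})$, a contradiction.
\end{proof}

Fix a threshold $\theta\in(0,2)$. An inner row $m$ is a {\em candidate} if $g_m<\theta$, and an inner column $m'$ is a candidate if $g_{m'}<2-\theta$. We select some candidates as {\em pins}, at which we intend to avoid arrows. The pins divide the rows and the columns into intervals called {\em blocks}, where consecutive blocks share a pin. A line is {\em alone} in a block if no other line of the block belongs to its class.

Start with no pins. As long as some candidate that is not a pin is alone in its block, make it a pin. At the end, every pin is alone in both of its blocks, and no other candidate is alone.

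\begin{lemma}\label{le:nested}
Every row pin is nested with every column pin.
\end{lemma}

\begin{proof}
We use induction on the sum of the times at which row $m$ and column $m'$ became pins. By Lemma~\ref{le:quadrant} and symmetry, it suffices to show that $m'$ does not split $m$.

Let $m^-,\ldots,m^+$ be the block of $m$ just before it became a pin. Let $O^-$ be the set of points before $m^-$, and $O^+$ the set of points after $m^+$. If $O^-$ is nonempty, then $m^-$ is an earlier pin and is nested with $m'$, and likewise for $O^+$. If $Z_{m'}$ meets $O^-$, the side $S$ in the nesting of $m^-$ and $m'$ is the one containing $Z_m$, and so $m$ is not split. We may therefore suppose that $Z_{m'}$ avoids $O^-\cup O^+$.

Take a cycle through row $m$ in the bipartite multigraph. If it has length 2, then $Z_m$ lies in one column and is not split. Otherwise every column on the cycle has a point of the cycle outside $Z_m$. Such points lie in $O^-\cup O^+$ because $m$ was alone, and so $m'$ is not on the cycle.

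If $m'$ splits $m$, the two points of $Z_m$ are therefore on opposite sides of $m'$. Then the side $S$ in the nesting of $m^-$ and $m'$ must be $O^-$, so that $O^-$ lies within one side of $m'$. The same is true of $O^+$. Now follow the cycle from one point of $Z_m$ to the other, avoiding row $m$. Consecutive points share a column other than $m'$, or a row within $O^-$ or $O^+$. They are all on the same side of $m'$, a contradiction.
\end{proof}

\section{Coloring the Gaps}

Let $\mathcal{C}(B)$ be the set of classes that have a line in block $B$. We first reduce the gaps of each block to a tree.

\begin{lemma}\label{le:tree}
Choose one line of $B$ as the representative of each class in $\mathcal{C}(B)$. One can discard, for every other line of $B$, a gap of $B$ adjacent to it, so that the discarded gaps are distinct and the remaining gaps form a spanning tree on $\mathcal{C}(B)$.
\end{lemma}

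\begin{proof}
For each line $t$ that is not a representative, let $\hat t$ be the representative of its class. For each $k$, let $v_k$ be the vector with entries $[t>k]-[\hat t>k]$. It is zero unless $k$ is a gap of $B$, and $v_{t-1}-v_t$ is the $t$th unit vector. By multilinearity of the determinant, we can choose one of $v_{t-1},v_t$ for each $t$ so as to obtain a basis. Discard the corresponding gaps.

Consider a function on the lines of $B$ that is constant on classes and across the remaining gaps. Up to a constant it has the form $\sum_k\xi_k[\,\cdot>k]$, summed over discarded gaps, where $\sum_k\xi_kv_k=0$. So the function is constant, and the remaining gaps connect $\mathcal{C}(B)$. There are $|\mathcal{C}(B)|-1$ of them.
\end{proof}

The class of a pin is a leaf in the trees of both its blocks, because the pin is alone in them. The following lemma is the central step.

\begin{lemma}\label{le:color}
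Given such a tree for every block, the gaps of the trees can be colored red and blue so that each color connects all the classes, and the two gaps at every pin have different colors.
\end{lemma}

\begin{proof}
{\em Step 1: Guide graphs.} Call two points adjacent if no pin has them on opposite sides. We claim that this graph is connected. Suppose $v,v'$ are separated by a pin, say row $m$, and take $w\in Z_m$. Every pin that separates $v$ from $w$ also separates $v$ from $v'$. This is clear for a row pin. For a column pin $m'$, take $S,T$ from the nesting of $m$ and $m'$. Since $w\notin T$, we have $v\in T$. Hence $v\notin S$, so $v'\in S$, and $v'$ is on the side opposite to $T$. The same reasoning applies to $v'$ and $w$, and the claim follows by induction on the number of separating pins.

A {\em link} is a pair of adjacent points from different classes. It lies in exactly one row block and one column block, and we call this pair of blocks its {\em cell}. The {\em guide graph} $G_B$ has node set $\mathcal{C}(B)$ and an edge for each link in $B$. It is connected, because a walk of adjacent points that leaves $B$ must leave and return through the same pin.

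{\em Step 2: Two forests.} The cells, viewed as edges between blocks, form a forest. For if there were a cycle, some row pin $m$ would lie between two of its row blocks. Two different column blocks would then have points on both sides of $m$. Take a column pin $m'$ between them, with $S,T$ as above. One of the two blocks has all its points in $T\cup Z_{m'}$, and so it has none in $S$, a contradiction.

Call the sets $Z_m$ of the pins {\em hubs}. A hub belongs to one pin, or to one row pin and one column pin. It {\em meets} a cell if it contains a point of one of the cell's links. This incidence graph of hubs and cells is also a forest. Indeed, suppose hub $Z$ meets two cells that differ, say, in their row blocks. If $m$ is a row pin between these blocks, then $Z$ is not within a side of $m$, and so $Z=Z_m$. Every other hub lies within a side of $m$. Thus every path between the two cells passes through $Z$.

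{\em Step 3: Coloring one block.} We will orient each cell by declaring one of its blocks to be above the other. A link is red in the guide graph of the lower block and blue in that of the upper block. Suppose the tree of each block $B$ is colored so that
\begin{equation}
\mbox{for each color, the gaps and guide edges of that color together connect $\mathcal{C}(B)$.}
\label{eq:local}
\end{equation}
The orientation is acyclic by Step~2. Induction from the top shows that red gaps connect each $\mathcal{C}(B)$, since the red guide edges of $B$ join classes of higher blocks. Induction from the bottom shows the same for blue. Every class has a row, and consecutive row blocks share a class. So each color connects all the classes.

We obtain (\ref{eq:local}) by eliminating leaves of the tree, in any order. Let $v$ be a leaf with neighbor $s$. Choose a guide edge $vt$ that begins a path from $v$ to $s$, and give gap $vs$ the color opposite to that of $vt$. Then delete $v$, moving its guide edges to $t$ if they have the color of $vt$, and to $s$ otherwise. The guide graph remains connected, because $s$ and $t$ are joined by a path that avoids $v$. Any solution of (\ref{eq:local}) for the smaller tree extends to the larger one, since $v$ is joined to $t$ in the first color and to $s$ in the second.

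{\em Step 4: Choosing the orientation.} By Step~2, we can order the hubs so that each meets at most one cell that meets an earlier hub. When we come to hub $Z$, we orient the cells that meet it, and we eliminate its class from the two blocks of each of its pins.

In such a block, every guide edge at this class belongs to a cell that meets $Z$. This can be maintained when the block's other pin has already been eliminated, with $v,s,t$ as in Step~3. If our class is $t$ but not $s$, the edges moved to it have the color of $vt$, and we count them as belonging to the cell of $vt$. If our class is $s$, the tree was a single gap and $t=s$, so that the cell of $vt$ meets $Z$ and determines the color of this gap.

In all cases, each gap at a pin of $Z$ receives the color opposite to that of a selected cell that meets $Z$. The selection does not depend on orientations yet to be chosen. The two gaps at a pin select different cells, and they have different colors when the row block is above in exactly one of these cells. There are at most two such conditions, so they can be satisfied together. Reversing all the cells that meet $Z$ preserves the conditions, and we can therefore agree with the one cell that may already be oriented.

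When all hubs have been treated, we orient the remaining cells arbitrarily and complete the eliminations.
\end{proof}

We will sometimes need to do without the last gap between rows.

\begin{lemma}\label{le:trim}
Suppose row $\lambda$ is alone in its block, and its class contains a point of column $\mu$ that lies in an earlier row. Then some outer gaps other than $\lambda-1$ can be colored so that each color connects all the classes, and no pin lies between two gaps of the same color. Only gaps of the given trees are used, except possibly after one column pin, beyond which no two consecutive gaps have the same color.
\end{lemma}

\begin{proof}
Let $\rho$ be the class of row $\lambda$, and let $\Lambda=\{m,\ldots,\lambda\}$ be its block. Then $m$ is a pin, and $\rho$ has points on both sides of $m$ but none in $Z_m$. So some column of $\rho$ has points on both sides of $m$. It is not a pin. Let $\Upsilon$ be its block.

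If a pin $m'$ bounds $\Upsilon$, the side $T$ in its nesting with $m$ must be the side away from this column. It follows that $Z_m$ lies in $\Upsilon$, and that $T\cup Z_{m'}$ avoids one side of $m$. For the pin at the left end of $\Upsilon$, the side avoided is the one after $m$, because column $\mu$ has a point before $m$. If there is a pin $m'$ at the right end for which the side avoided is the one before $m$, call the columns $m',\ldots,n$ the {\em arm}. Otherwise there is no arm. All points of the arm lie in $\Lambda$, and every cell of $\Lambda$ other than $(\Lambda,\Upsilon)$ involves a block of the arm. The cell $(\Lambda,\Upsilon)$ meets $Z_m$.

We modify the previous proof as follows. Remove the leaf $\rho$ from the tree of $\Lambda$. Delete from $G_\Upsilon$ the links at points of row $\lambda$. This graph remains connected, because $\rho$ has another point in $\Upsilon$, and the points common to $\Lambda$ and $\Upsilon$ are pairwise adjacent and include $Z_m$.

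Ignore the trees of the arm, and use instead every gap $k\geq m'$ for which column $k+1$ is not in $\rho$. Let $G_\Lambda$ consist of these gaps and the links of $(\Lambda,\Upsilon)$, with $\rho$ identified with the class of $m$. It is connected, since each later column of the arm belongs to $\rho$ or is joined to the preceding column. The gaps used in the arm have the same color as gaps and as guide edges, determined by three rules.
\begin{itemize}
\item Gap $m'$ takes the color that the cell $(\Lambda,\Upsilon')$ would have in $G_\Lambda$, where $\Upsilon'$ is the first block of the arm. This is its selected cell in Step~4.
\item A gap that follows a column of $\rho$ takes the color that $(\Lambda,\Upsilon)$ has in $G_\Lambda$.
\item Any other gap takes the color opposite to that of its predecessor.
\end{itemize}
Only gaps of the second kind, and gap $m'$ when $Z_{m'}=Z_m$, are incident in $G_\Lambda$ to the class of $m$. So Step~4 applies as before, if we skip the column pins after $m'$.

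The inductions of Step~3 also apply. Suppose $\Upsilon$ is above $\Lambda$, the other case being similar. Then red gaps connect $\mathcal{C}(\Upsilon)$, and in particular they join $\rho$ to the class of $m$. The blue edges of $G_\Lambda$ are blue gaps that do not touch $\rho$. So both colors connect $\mathcal{C}(\Lambda)\setminus\{\rho\}$, which is all that $\Upsilon$ now requires. Since every class has a row other than $\lambda$, both colors connect all the classes.
\end{proof}

\section{Drawing the Arrows}

The greedy procedure of Fig.~\ref{fig:greedy} chooses the arrows and the representatives together. It processes a set $N$ of positions, which includes those of all inner lines that are not pins. Some arrows between middle gaps may be drawn in advance. If so they {\em alternate}, meaning that no gap has both an entering and a leaving arrow. During the procedure, loads are computed as if all gaps were present.

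\begin{figure}[t]
\centering
\fbox{\parbox{5.8in}{
\begin{tabbing}
xxx \= xxx \= \kill
In each block, if a class has a line at a position outside $N$, \\
\> make one such line its representative. \\
While some position of $N$ is unprocessed: \\
\> Select an unprocessed $m\in N$ for which the smaller load $h_m$ of its two gaps is least. \\
\> For each line at position $m$ and each block containing it: \\
\> \> Make the line the representative of its class, if the class has none in the block. \\
\> If this succeeded in every case, draw an arrow at $m$ away from the smaller load.
\end{tabbing}
}}
\caption{Greedy procedure for choosing arrows and representatives. Input: the blocks, the set $N$, and any arrows drawn in advance.}
\label{fig:greedy}
\end{figure}

After the procedure we discard gaps by Lemma~\ref{le:tree}. Every position of $N$ then has an arrow or is adjacent to a discarded gap.

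\begin{lemma}\label{le:greedy}
(a) An arrow drawn at $m$ raises the total load by $h_m$, or by $2h_m$ if it enters a gap from which an arrow was drawn in advance.
(b) If gap $k$ is adjacent to $m$ and has no arrow drawn in advance, then $h_m\leq 2\alpha_k$.
(c) In each block, the sum of $h_m$ over the arrows at lines that are not alone is at most the total load of the discarded gaps.
\end{lemma}

\begin{proof}
Loads never decrease, so the successive values $h_m$ are nondecreasing. The two loads at an unprocessed position are distinct, because the weights are linearly independent. Once the procedure draws an arrow from a gap, the load of this gap is at most every later $h_m$, and it cannot grow. This is because any gap whose load grows at $m$ already has load greater than $h_m$. So new load travels further only along an arrow drawn in advance, which proves (a).

Before $m$ is processed, gap $k$ in (b) has received load at most once, in an amount less than $\alpha_k$. This proves (b).

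For (c), let line $m$ have an arrow, and let $t$ be another line of its class in the block. Since $m$ is the representative, $t$ is processed after $m$. The gap discarded for $t$ has load at least $h_t\geq h_m$. Different lines $m$ are matched in this way with different discarded gaps.
\end{proof}

Now color the gaps by Lemma~\ref{le:color} or~\ref{le:trim}. Let $K_1$ consist of the red gaps and the middle gaps, and $K_2$ of the blue gaps and the middle gaps. Both sets connect the cycles of $p$, and neither needs an arrow at a pin. A directed path of gaps that contains an outer gap lies in at most one of the sets, and a path that ends in a discarded gap lies in neither. An inner line that is alone and not a pin is not a candidate. Lemma~\ref{le:greedy} therefore gives
\begin{equation}
\Phi(K_1)+\Phi(K_2)\leq\sum_{k\ \mathrm{outer}}\alpha_k+\sum_{m\in U}2\omega_m+M+C
\label{eq:total}
\end{equation}
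where $U$ is the set of inner lines that are not candidates. Here $M$ is the total load of the two copies of the middle gaps, taken by themselves. The term $C$ is the cost of any arrows at $a$ and $b$ that is not covered by Lemma~\ref{le:greedy}(c). The exceptional blocks of Lemma~\ref{le:trim} do not affect (\ref{eq:total}), since they need no arrows and contribute at most the weights of their gaps.

\section{Symmetric Problems}

We can now prove the main result. The argument is shorter when there are no middle gaps, and we give this case here. The Appendix supplies the additional estimates for $a<b$.

\begin{theorem}\label{th:main}
If $y\in Q_n$ and $y_{ij}=y_{ji}$ for all $i,j$, then $x(y)\in H_n$.
\end{theorem}

\begin{proof}
If $x(y)\notin H_n$, some $\gamma$ satisfies $\gamma x(y)<\gamma x$ for all circuits $x$, and we may take $\gamma$ as in Section~\ref{sec:patch}. By Lemma~\ref{le:patch}, it suffices for a contradiction to show that the expectation of $\Phi(K_1)+\Phi(K_2)$ is at most $2E(x(y))$.

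Choose $\theta$ uniformly from $(0,2)$. An inner line $m$ belongs to $U$ with probability at most $g_m/2$, so its expected contribution to (\ref{eq:total}) is at most $\omega_mg_m\leq\beta_m$. An outer gap $k$ contributes $\alpha_k\leq\alpha_kf(k,k)$. In view of (\ref{eq:budget}), it remains to deal with the positions from $\lambda$ to $\mu$, and to pay for $M+C$ from the unused terms. We show that $M=C=0$ can be arranged when $a\geq b$.

If $a=b+1$, gap $b$ is in neither set. No arrow is needed at $a$ or $b$, and we leave them out of $N$.

Suppose $a=b$. Then $1<a<n$ because $n\geq 3$. If $p(a)=a$, row $a$ and column $a$ form a class by themselves. Both colors reach this class, so the two gaps at $a$ have different colors and no arrow is needed.

If $p(a)\neq a$, there are distinct vertices $i,j$ with $u_i=w_j=a$. The vertices of their cycle of $p$ form a path of points from row $a$ to column $a$. Point $j$ lies in column $a$ and an earlier row, and point $i$ lies in row $a$ and a later column. So if row $a$ or column $a$ is alone in its block, Lemma~\ref{le:trim} or its mirror image leaves a gap at $a$ uncolored, and again no arrow is needed. If neither is alone, we put $a$ in $N$, and Lemma~\ref{le:greedy}(c) pays for its arrow.

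For $a<b$, see the Appendix.
\end{proof}

\begin{corollary}\label{co:bound}
If $c_{ij}=c_{ji}$ for all $i,j$, then adding all circuit cuts to (\ref{eq:lp}) does not change its optimal value. This remains true if (\ref{eq:lp}) is first augmented with any linear constraints on the sums $y_{ij}+y_{ji}$.
\end{corollary}

\begin{proof}
If $y$ is optimal, so is its transpose, because $y(S,V\setminus S)=y(V\setminus S,S)$. Their average is a symmetric optimal solution. Theorem~\ref{th:main} applies to it under every numbering of the vertices.
\end{proof}

The second statement covers missing edges, branching on undirected edges, and cuts such as comb inequalities. So circuit cuts do not raise the bound at any node of a branch-and-cut search of this kind, provided the subtour constraints are enforced.

\begin{corollary}
Let $G$ be a $d$-regular, $d$-edge-connected graph on $\{1,\ldots,n\}$, where $d\geq 2$. If $x_i$ is the average of the neighbors of $i$, then $x\in H_n$.
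\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main} with $y_{ij}=1/d$ for adjacent $i,j$.
\end{proof}

\section{Asymmetric Problems}

Circuit cuts are not implied by the subtour constraints in the absence of symmetry.

\begin{theorem}
The inequality $2x_6+x_2+x_3-x_1\geq 3$ is valid for $H_6$ and is violated by $x(y)$ for some $y\in Q_6$.
\end{theorem}

\begin{proof}
The inequality can be written
\[
(x_6-1)+(x_2+x_3+x_6-6)+(6-x_1)\geq 2
\]
For a permutation, each term is a nonnegative integer. If two terms vanish, the permutation maps one of $\{2,3\}$, $\{4,5\}$, $\{1,6\}$ to itself and is not a circuit. So the inequality is valid.

Let $y_{ij}=\frac12$ on the arcs from $\{3,6\}$ to $\{1,2\}$, from $\{2,5\}$ to $\{3,4\}$, and from $\{1,4\}$ to $\{5,6\}$. The degree equations hold, so it suffices to check that $y(S,S)\leq|S|-1$ for $1\leq|S|\leq 3$. A violation would require five arcs on three vertices, and hence two intersecting 2-cycles. But the only 2-cycles are the three disjoint pairs above. Thus $y\in Q_6$. At $x(y)=\frac12(11,7,3,11,7,3)$, we have $2x_6+x_2+x_3-x_1=\frac52$.
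\end{proof}

If we take the left-hand side as the objective, this one cut raises the bound from at most $\frac52$ to at least 3.

\section{Conclusions and Future Research}

We showed that every symmetric solution of the subtour relaxation maps into the hamiltonian circuit polytope for the domain $\{1,\ldots,n\}$. The strategy of importing finite-domain facets, which succeeds for graph coloring, therefore cannot improve the subtour bound for the symmetric TSP when the facets are those of $H_n$. By an affine change of variables, the same holds for any domain in arithmetic progression.

Three directions remain. The first is to measure the strength of circuit cuts for asymmetric problems. The second is to study inequalities that are valid only after the variable domains are reduced, to which our theorem does not apply. The third is to decide whether the theorem holds for unevenly spaced domain values. Our proof uses equal spacing when it pays for an arrow with a discarded gap.

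\section*{Appendix. Proof of Theorem~\ref{th:main} when $a<b$}

Fix $\theta$. Let
\[
M_0=2\sum_{k=a}^{b-1}\alpha_k+\sum_{a<m<b}(\alpha_{m-1}+\alpha_m)
\]
By Lemma~\ref{le:budget}, this amount is covered by the terms $\alpha_kf(k,k)$ of the middle gaps and the budgets $\beta_m$ for $a<m<b$. We will arrange that $M$ is at most $M_0$ in expectation. We will pay for $C$ from $\beta_a$, $\beta_b$, and terms $\alpha_kf(k,l)$ with $|k-l|=2$. None of these has been used so far. Recall that $\beta_a\geq\omega_a$ if $a>1$, and $\beta_b\geq\omega_b$ if $b<n$.

We assign position $a$ the first of the following types that applies, and classify $b$ in the mirror-image way.
\begin{description}
\item {\em Removable.} Either $a=1$, or the cycle of $p$ through $a$ contains one of $a+1,\ldots,b$, or Lemma~\ref{le:trim} applies.
\item {\em Repeated.} Row $a$ is not alone in its block.
\item {\em Double.} Two vertices have $w_i=a$.
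\item {\em Fixed.} None of the above.
\end{description}
To {\em remove} $a$ in the three situations listed, we respectively do nothing, delete the redundant gap $a$ from $K_1$ and $K_2$, or color by Lemma~\ref{le:trim}. No arrow is then needed at $a$, and we leave it out of $N$. We never remove both $a$ and $b$.

If $a$ is fixed, then
\begin{equation}
p(a)=a,\qquad\mbox{and}\qquad w_i>b\;\mbox{ whenever }u_i<a
\label{eq:fixed}
\end{equation}
For if $p(a)\neq a$, the cycle through $a$ would give a path of points from row $a$ to a point $j$ with $u_j<w_j=a$, and Lemma~\ref{le:trim} would apply. So vertex $a$ lies in row $a$ and column $b$, and these lines are in one class. A vertex with $u_i<a$ and $w_i\leq b$ would again make Lemma~\ref{le:trim} apply. By the mirror image of this last argument, $b$ is not double when $a$ is fixed.

\bigskip
\noindent
{\bf Case 1: Both $a$ and $b$ are removable.} We may suppose $\omega_a\geq\omega_b$, and we remove $a$. If $b<n$ and a middle gap remains, we put $b$ in $N$. No arrows are drawn in advance. After coloring, we give the middle gaps alternating arrows, in opposite directions in $K_1$ and $K_2$, so that $M\leq M_0$.

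Suppose there is an arrow at $b$. We choose the directions so that, in the set containing gap $b$, the alternation continues through position $b$. Then this arrow costs only $h_b$, and
\[
C\leq 2\omega_b\leq\omega_a+\omega_b\leq\beta_a+\beta_b
\]
Here $a>1$ because $\omega_a\geq\omega_b>0$. If there is no arrow at $b$, then $C=0$.

\bigskip
\noindent
{\bf Case 2: At most one of $a,b$ is removable.} We remove it if there is one, and we put each of $a,b$ that is not removable in $N$. Let $s$ be the number of middle gaps that remain. Then $s\geq 1$, for otherwise $a$ and $b$ would lie on one cycle and both be removable.

If $s\geq 2$, we draw in advance one of the two alternating patterns on these gaps, chosen by a fair coin, and use it in both $K_1$ and $K_2$. One exception is made below. The expectation of $M$ is at most $M_0$.

Write $C=C_a+C_b$. By symmetry it suffices to pay for $C_a$. Let
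\[
e_0=\alpha_{a-1},\quad e_1=\alpha_a,\quad e_2=\alpha_{a+1},\quad e_3=\alpha_{a+2}
\]
Say that gap $a$ is a {\em source} if an arrow drawn in advance leaves it. By Lemma~\ref{le:greedy}, $C_a$ includes $h_a$ unless $a$ is removed or repeated. It includes a further {\em surcharge} $h_a$ if the arrow at $a$ enters a source. We always have $h_a\leq 2e_0$. In addition $h_a\leq e_1$ for a source, and $h_a\leq 2\omega_a$ if $s=1$.

If $a$ is repeated, the expectation of $C_a$ is at most $\frac12\min\{e_1,2e_0\}\leq\omega_a\leq\beta_a$, and $C_a=0$ when $s=1$.

If $a$ is double, then $\beta_a\geq e_0+e_1$ by Lemma~\ref{le:budget}(c). This covers $C_a\leq 2\omega_a$ when $s=1$. It also covers the expectation of $C_a$ when $s\geq 2$, which is at most $\frac12(2e_1)+\frac12(2e_0)$.

\medskip
Suppose from now on that $a$ is fixed. Gap $a-1$ belongs to the tree of its block, because row $a$ is alone. We name the colors so that this gap is red.

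If $b$ is also fixed, then by (\ref{eq:fixed}) row $a$ and column $b$ form a class by themselves, and so gap $b$ is blue. No directed path in $K_1$ or $K_2$ then joins gaps $a-1$ and $b$. In this situation we let the greedy procedure disregard, at each of $a$ and $b$, any load that arrives through the other.

Let $\eta$ be the load that reaches gap $a$ from gap $b$ and is not disregarded. Then $\eta=0$ unless $s\leq 2$, gap $a$ is not a source, and $b$ is repeated, in which case $\eta\leq h_b$. Let $P$ be the load of gap $a$ at the start of the procedure. Thus $P=e_1$ if $s=1$ or gap $a$ is a source, and $P=e_1+e_2$ otherwise. We can achieve either of two bounds:
\begin{eqnarray}
&& C_a\leq P+\eta,\quad\mbox{provided gap $a$ is not a source or $e_1<e_0$}\label{eq:I}\\
&& C_a\leq e_0+\eta\label{eq:II}
\end{eqnarray}
Bound (\ref{eq:I}) is immediate, since there is no surcharge under its proviso.

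For (\ref{eq:II}) we use the following {\em exchange}: in $K_2$, replace gap $a$ by gap $a-1$. The set still connects the cycles of $p$, because the cycle $\{a\}$ was attached by gap $a$ only. The exchange adds weight $e_0$. It saves at least $P$, and at least $2e_1$ if gap $a$ is a source. An exchange at $b$ would be made in $K_1$, so no saving is counted twice, and still no directed path joins gaps $a-1$ and $b$. We count the net effect of our changes in $C_a$, and distinguish three situations.
\begin{itemize}
\item[(i)] Gap $a$ is a source, $e_1>e_0$, and $a-1$ is a pin. We add $a-1$ to $N$, so that it receives an arrow. This costs $h_{a-1}\leq e_0$, because an earlier arrow at $a$ could only point to gap $a$. We make the exchange and direct the arrow at $a$ from gap $a$ to gap $a-1$. Its load travels no further, because gap $a-2$ is not red. So $C_a\leq e_0+e_1+e_0-2e_1\leq e_0$.

\item[(ii)] We are not in (i), and there is an arrow from gap $a-2$ to gap $a-1$. Again we make the exchange and direct the arrow at $a$ to gap $a-1$, where its load stops. The load from gap $a-2$ still arrives in at most one of the two sets. So $C_a\leq(P+\eta)+e_0-P$.

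\item[(iii)] Otherwise, gap $a-1$ has load $e_0$ when $a$ is processed, so that $h_a\leq e_0$. This gives (\ref{eq:II}) unless there is a surcharge. If there is, then gap $a$ is a source, $e_1>e_0$, and $a-1$ is not a pin. Thus either gap $a-2$ is absent or discarded, or there is already an arrow from gap $a-1$ to it. The exchange needs no new arrow and gives $C_a\leq 2e_0+e_0-2e_1\leq e_0$.
\end{itemize}

We next find additional terms of (\ref{eq:budget}). By (\ref{eq:fixed}), every $i\in A_{a-1}$ satisfies $i>b$. Since $y$ is symmetric,
\[
1\leq f(a-1,a-1)=r_a+2y(A_{a-1},\{a\})=r_a+2y(\{a\},A_{a-1})
\]
and the arcs in the last term go from position $a$ to positions beyond $b$. Applying the same reasoning to $D_{a-1}$, we obtain
\begin{equation}
f(k,l)\geq 1-r_a\quad\mbox{and}\quad f(l,k)\geq 1-\ell_a,\qquad a\leq k\leq l\leq b
\label{eq:long}
\end{equation}
It remains to compare costs with budgets, using $r_a+\ell_a\geq 1$.

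\medskip
{\em Suppose $s\geq 3$.} Then $\eta=0$, and (\ref{eq:I})--(\ref{eq:II}) allow $C_a\leq\min\{e_0,e_1+e_2\}$. By (\ref{eq:long}), this is at most $\beta_a+e_2f(a+1,a+3)$.

\medskip
{\em Suppose $s=2$ and $e_2<e_1$.} Let $r=\min\{r_a,1\}$ and $\ell=\min\{\ell_a,1\}$. By (\ref{eq:long}),
\[
\beta_a+e_1f(a,a+2)+e_3f(a+2,a)\geq re_0+\ell e_1+(1-r)e_1+(1-\ell)e_3
\]
The pair $(r,\ell)$ lies in the triangle with vertices $(0,1)$, $(1,0)$, $(1,1)$. So the right-hand side is at least
\begin{equation}
\min\big\{2e_1,\;e_0+\min\{e_1,e_3\}\big\}
\label{eq:two}
\end{equation}
We have $\eta\leq\min\{e_2,2e_3\}$, and $\eta=0$ when gap $a$ is a source. So (\ref{eq:II}) bounds the expectation of $C_a$ by $e_0+\min\{e_1,e_3\}$. If $e_0<e_1$, this equals (\ref{eq:two}). If $e_1<e_0$, we may use (\ref{eq:I}) instead, which bounds the expectation by $e_1+e_2\leq 2e_1$. The better of the two choices is within (\ref{eq:two}).

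\medskip
{\em Suppose $s=2$ and $e_1<e_2$.} Here we make the exception mentioned earlier, and always let gap $a$ be a source. Then $M\leq M_0$, because $2e_1\leq e_1+e_2$. Bounds (\ref{eq:I})--(\ref{eq:II}) allow $C_a\leq\omega_a\leq\beta_a$.

We must check that this choice does no harm at $b$, where there is now no surcharge. If $b$ is removed or repeated, then $C_b=0$. Otherwise $b$ is fixed, and the mirror images of (\ref{eq:I})--(\ref{eq:II}) hold with $\eta=0$. They allow $C_b\leq\min\{\alpha_b,e_1+e_2\}\leq\min\{\alpha_b,2\alpha_{b-1}\}$, which is within the mirror image of (\ref{eq:two}).

\medskip
{\em Suppose $s=1$.} Bounds (\ref{eq:I})--(\ref{eq:II}) allow $C_a\leq\omega_a+\eta\leq\beta_a+\eta$. If $\eta>0$, then $b=a+1$ is repeated, so that $C_b=0$ and $\beta_b$ is unused. Moreover $p(b)\neq b$, for otherwise column $b$ would be the only column of its class. By (\ref{eq:fixed}), two vertices therefore have $u_i=b$. Lemma~\ref{le:budget}(c) now gives $\beta_b\geq 2\omega_b\geq h_b\geq\eta$.

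\medskip
Finally, no term of (\ref{eq:budget}) is used twice when both $a$ and $b$ are fixed. For $s\geq 3$ the additional terms have indices $(a+1,a+3)$ and $(b-2,b-4)$, which are distinct. For $s=2$ only one of $a,b$ uses additional terms. So the expectation of $M+C$ is covered by the unused terms of (\ref{eq:budget}), and the theorem follows. \qed

\end{document}
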